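# Schwarz Methods with Contrast-Independent Convergence in the Maximum Norm for Monotone Finite Volume Element Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Crouzeix–Raviart finite volume element (CRFVE) discretizations, and other finite volume schemes, whose matrix is an M-matrix with nonnegative row and column sums. We construct a two-level Schwarz method that contracts the error in the maximum norm by a prescribed factor, for every coefficient. A transposed version contracts the true residual in the $\ell^1$ norm. The coarse space comes from local singular value decompositions, with a threshold that depends polynomially on the number $n$ of unknowns but not on the coefficient. On a regular grid of subdomains, and with $O(\log n)$ local sweeps per cycle, its dimension is within a factor $O(\log n)$ of that needed by any stationary two-level method that uses the same local solves and converges at a fixed rate in the maximum norm. We also show that either kind of accuracy can be reached in a nearly linear expected number of operations, independent of the coefficient. All results assume exact arithmetic.

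## 1. Introduction

This paper concerns iterative solvers for finite volume discretizations of elliptic problems with strongly heterogeneous coefficients. Two measures of accuracy are natural for such schemes. One is the pointwise error. The other is the residual, whose entries are the mass imbalances of the control volumes. The energy norm controls them only up to a power of the contrast, so energy estimates give iteration bounds that grow with the logarithm of the contrast. The loss is real, cf. Remark 3.2.

Loneland, Marcinkowski and Rahman [14] analyzed an additive average Schwarz method for the CRFVE discretization in the energy norm. In their experiments the preconditioned residual could meet the tolerance while the iterate was still far from the solution, and they therefore stopped on the true residual. Unreliable stopping tests were also reported in [22]. This raises the question of which coarse space makes the pointwise error, or the true residual, converge independently of the contrast.

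For the energy norm, the corresponding question is answered by spectral coarse spaces, cf. [11, 20], and [15, 23] for the average method. Singular vectors of local harmonic extension operators are used in [1, 13], and a nonsymmetric theory in Hilbert norms is given in [16]. Much less is known in the maximum norm. The algebraic theory for M-matrices [10] gives convergence without a uniform rate, and the multigrid estimates in [18] concern regular coefficients. Vavasis [21] gave a direct method whose accuracy is independent of the weights. The iterative method in [4] has the same aim, but solves a system that grows with the number of weight scales. Fast Laplacian solvers [7, 8, 19] measure the error in the energy norm. The solver in [9] gives the stronger guarantee of entrywise relative accuracy, at a cost that grows with the logarithm of the range of the entries.

We prove three results which, to our knowledge, are new.

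1. A two-level method with a local coarse basis contracts the maximum norm by any prescribed factor $q<1$, if the local singular values above $q/(16n^{3/2})$ are retained (Theorem 4.3). No stability assumption on the coarse problem is needed.
2. Its coarse dimension is nearly the smallest possible for the given local solves, even in comparison with global coarse spaces (Theorem 4.5).
3. A system with arbitrary contrast reduces, in nearly linear time, to polynomially conditioned systems of the same total size (Theorem 5.3).

The main new ingredient is a local correction of the truncated singular value decomposition. It leaves the rank unchanged and puts the truncation error in divergence form. The error is then tested against fluxes of the Green's function, which are bounded independently of the coefficient. Compensating for dropped terms is an old idea, familiar from modified incomplete factorizations [12].

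The results require a monotone scheme. For CRFVE they do not cover obtuse triangles, or right triangles with a coefficient varying inside them. They do cover nonsymmetric matrices and are independent of the space dimension. We do not obtain a threshold independent of $n$, and we do not study rounding errors.

Section 2 describes the discretization and proves the flux bound. Section 3 relates our estimates to GMRES and its stopping criteria. The two-level method is defined and analyzed in Section 4, and the fast solver in Section 5.

## 2. Preliminaries

### 2.1. The model problem

Let $\Omega$ be a polygon. We consider
$$-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
The coefficient $\alpha$ is positive and continuous on each closed triangle of a triangulation $\mathcal T_h$. Its jumps between triangles are arbitrary.

### 2.2. Basic notation

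Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the vector of ones. We write $\|\cdot\|_p$ for the unweighted $\ell^p$ norm and its induced matrix norm.

**Definition 2.1.** An $n\times n$ matrix $A$ is *admissible* if it is nonsingular and
$$A_{xy}\le0\quad(x\ne y),\qquad A\mathbf 1\ge0,\qquad A^T\mathbf 1\ge0. \tag{2.1}$$

Such a matrix is an M-matrix, so $A^{-1}\ge0$. Its transpose, principal submatrices and Schur complements are admissible, cf. [3].

We add a *ground node* $0$, at which all vectors are taken to vanish, and define the weights
$$w_{xy}=-A_{xy}\quad(x\ne y),\qquad w_{x0}=(A\mathbf 1)_x,\qquad w_{0y}=(A^T\mathbf 1)_y,\qquad w_{xx}=0 .$$
A pair $(x,y)$ with $w_{xy}>0$ is an *arc*. Sums involving $w$ include the ground node. At every node the incoming and outgoing weights have the same sum. Hence, for all vectors $u,g,\psi$,
$$(Au)_x=\sum_y w_{xy}(u_x-u_y),\qquad (A^Tg)_y=\sum_x w_{xy}(g_y-g_x),\qquad \sum_{x,y}w_{xy}(\psi_x-\psi_y)=0. \tag{2.2}$$
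In particular $u^TAu=\frac12\sum w_{xy}(u_x-u_y)^2$. A matrix satisfying (2.1) is therefore nonsingular exactly when its network is connected.

The next lemma extends a familiar property of unit electric currents to the nonsymmetric case.

**Lemma 2.2.** *Let $A$ be admissible, and let $g^T$ be a row of $A^{-1}$. Then*
$$w_{xy}|g_x-g_y|\le1\ \text{ for all }x,y,\qquad \sum_{x,y}w_{xy}|g_x-g_y|\le 2n .$$

*Proof.* Let $\xi$ be the index of the row, so that $g\ge0$ and $(A^Tg)_y=\delta_{y\xi}$. Fix a node $z$, possibly the ground. Put $\psi=(g-g_z)_+$, and let $\varphi$ be the indicator of $\{g>g_z\}$. Both vanish at the ground. By (2.2),
$$\sum_{x,y}w_{xy}\big[\psi_x-\psi_y-\varphi_y(g_x-g_y)\big]=\varphi_\xi .$$
Each bracket is nonnegative by convexity. Keeping the terms with $y=z$ gives
$$\sum_x w_{xz}(g_x-g_z)_+\le\varphi_\xi\le1-\delta_{z\xi}. \tag{2.3}$$
For $z\neq0$, the equation at $z$ then gives $\sum_x w_{xz}(g_z-g_x)_+\le1$. For $z=0$ this sum vanishes. This proves the first bound.

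Summing (2.3) over the $n+1$ nodes gives $\sum w_{xy}(g_x-g_y)_+\le n$. The negative parts have the same sum, by the last identity in (2.2). ∎

### 2.3. The CRFVE method

The unknowns are the values of a Crouzeix–Raviart (CR) function at the midpoints of the interior edges. In each triangle $K$, an interior point $z_K$ is joined to the vertices. The two subtriangles adjacent to an edge form its control volume, and the scheme imposes the flux balance on each control volume, cf. [14].

Let $x_1,x_2,x_3$ be the vertices of $K$, and let $m_i$ be the midpoint of the edge opposite $x_i$. For $(i,j,k)$ in cyclic order, the segment $\gamma_k=[z_K,x_k]$ separates the control volumes of $m_i$ and $m_j$. Let $\nu_k$ be its unit normal pointing towards the latter. The contribution of $K$ to the bilinear form is
$$a_K(u,v)=\sum_{k=1}^3\Big(\int_{\gamma_k}\alpha\,ds\Big)\big(v(m_j)-v(m_i)\big)\,\nabla u\cdot\nu_k . \tag{2.4}$$

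**Lemma 2.3.** *The CRFVE matrix is admissible in each of the following cases.*

*(a) No triangle is obtuse, and $\alpha$ is constant on each triangle.*

*(b) All triangles are acute, $z_K$ is the orthocenter, and $\alpha$ is arbitrary.*

*(c) All angles are at most $\pi/2-\vartheta$ with $\vartheta>0$, and $\max_K\alpha\le(1+c_\vartheta)\min_K\alpha$ on each triangle, where $c_\vartheta>0$ depends only on $\vartheta$.*

*Proof.* The element matrix of (2.4) has zero row and column sums. It suffices to show that its off-diagonal entries are nonpositive and that the nonzero ones connect the three nodes. Assembly and removal of the boundary nodes then give (2.1) and a connected network.

For constant $\alpha$, the divergence theorem on the subtriangles shows that (2.4) is the CR finite element form. Its off-diagonal entries are $-2\alpha\cot\theta_k$, where $\theta_k$ is the angle at $x_k$. This proves (a).

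In case (b), $\nu_k$ is parallel to $m_j-m_i$. Thus $\nabla u\cdot\nu_k=(u(m_j)-u(m_i))/|m_j-m_i|$, and all off-diagonal entries are negative.

In case (c), all angles are at least $2\vartheta$. The entries therefore differ from those for the constant coefficient $\min_K\alpha$ by at most $C(\vartheta)c_\vartheta\min_K\alpha$. The off-diagonal ones stay negative if $c_\vartheta$ is small. ∎

In case (c) the matrix is in general nonsymmetric. Two-point flux schemes for Dirichlet problems are also admissible, in any dimension. They remain so when upwind convection by a discretely divergence-free velocity is added. From now on $A$ is any admissible matrix of order $n$.

## 3. The GMRES Method

We solve $Au=f$ with a preconditioner $B$, using GMRES in the Euclidean inner product. For an iterate $u_k$, let $e_k=u-u_k$ and $r_k=f-Au_k$.

**Proposition 3.1.** *Let $q<1$.*

*(i) If $\|I-BA\|_\infty\le q$, then every iterate satisfies*
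$$(1-q)\|e_k\|_\infty\le\|Br_k\|_\infty\le(1+q)\|e_k\|_\infty ,$$
*and left-preconditioned GMRES gives $\|e_k\|_\infty\le\sqrt n\,\frac{1+q}{1-q}\,q^k\|e_0\|_\infty$.*

*(ii) If $\|I-AB\|_1\le q$, then right-preconditioned GMRES gives $\|r_k\|_2\le\sqrt n\,q^k\|r_0\|_2$.*

*Proof.* The first claim follows from $Br_k=e_k-(I-BA)e_k$. The minimization property of GMRES gives $\|Br_k\|_2\le\|(I-BA)^kBr_0\|_2$ in (i), and $\|r_k\|_2\le\|(I-AB)^kr_0\|_2$ in (ii). Comparing norms completes the proof. ∎

Under (i), the preconditioned residual is thus a reliable stopping criterion. If $B$ satisfies (i) for $A^T$, then $B^T$ satisfies (ii) for $A$. Since $A^T$ is admissible, it is enough to construct preconditioners satisfying (i).

**Remark 3.2.** An energy estimate does not imply such bounds. Take the path $1,\dots,n+1$ with $w_{j,j+1}=w_{j+1,j}=\tau^j$, where $n+1$ is the ground. The Jacobi iteration matrix $T$ is similar to a symmetric tridiagonal matrix with zero diagonal and entries at most $\tau^{-1/2}$. Its energy norm is therefore at most $2\tau^{-1/2}$. However, $(T^j\mathbf 1)_1=1$ for $j<n$. Starting from $e_0=\mathbf 1$, no Jacobi-preconditioned Krylov method changes the error at node $1$ in fewer than $n$ steps.

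## 4. A Two-Level Method

### 4.1. Decomposition and coarse space

We divide $\Omega$ into nonoverlapping subdomains of arbitrary shape. Let $\Gamma$ be the set of interface nodes, and let the subscript $\circ$ denote the other nodes. The Schur complement
$$S=A_{\Gamma\Gamma}-A_{\Gamma\circ}A_{\circ\circ}^{-1}A_{\circ\Gamma}$$
is admissible. The discrete harmonic extension $\mathcal H$ from $\Gamma$ satisfies $\|\mathcal H\|_\infty\le1$. A preconditioner $B_\Gamma$ for $S$ defines one for $A$ by
$$Bf=A_{\circ\circ}^{-1}f_\circ+\mathcal HB_\Gamma\big(f_\Gamma-A_{\Gamma\circ}A_{\circ\circ}^{-1}f_\circ\big),$$
where the first term is extended by zero. Then $(I-BA)u=\mathcal H(I-B_\Gamma S)u_\Gamma$, so
$$\|I-BA\|_\infty\le\|I-B_\Gamma S\|_\infty. \tag{4.1}$$

Partition $\Gamma$ into blocks, let $D$ be the corresponding block diagonal part of $S$, and put
$$T=I-D^{-1}S .$$
Then $T\ge0$ and $T\mathbf 1\le\mathbf 1$. The splitting is regular, so $T$ has spectral radius less than one [3].

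For CR elements, each interface node belongs to exactly two subdomains, and the natural blocks are the subdomain edges. Inverting a block of $D$ then means solving a Dirichlet problem on two adjacent subdomains. Thus $T$ is the error operator of a one-level additive Schwarz sweep.

To allow several sweeps per coarse solve, fix a polynomial $p$ of degree $s$ with nonnegative coefficients, $p(0)=0$ and $p(1)=1$. The basic choice is $p(t)=t$. Write $1-p(t)=(1-t)\pi(t)$, where $\pi$ also has nonnegative coefficients, and set
$$U=p(T),\qquad G=DU,\qquad \hat S=D-G .$$
The one-level preconditioner $\pi(T)D^{-1}$ has error operator $U$. Since $DT=D-S\ge0$ and $p(0)=0$, we have $G\ge0$.

Let $F_1,F_2,\dots$ be a partition of $\Gamma$ into *groups*, each a union of blocks. Let $D_i$ be the restriction of $D$ to $F_i$. Let $Z_i$ be the set of columns in which the rows $F_i$ of $G$ are not all zero. Denote the $F_i\times Z_i$ submatrices of $G$ and $U$ by $G_i$ and $U_i=D_i^{-1}G_i$.

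We define the $Z_i\times F_i$ *return matrix* $V_i$ by
$$(V_i)_{zy}=\frac{b_y\,U_{yz}}{c_z},\qquad b_y=\sum_{x\in\Gamma}G_{xy},\qquad c_z=\sum_{x\in F_i}G_{xz}>0. \tag{4.2}$$
In terms of the associated random walk, $V_i$ sends a walk that has left $F_i$ back to its point of entry.

Next choose any approximation of rank at most $k_i$,
$$U_i=P_iQ_i^0+R_i,\qquad \|R_i\|_\infty\le\varepsilon<1, \tag{4.3}$$
where $P_i$ has $k_i$ columns. We correct its right factor by setting
$$Q_i=Q_i^0\,(I-V_iR_i)^{-1}. \tag{4.4}$$
The inverse exists by Lemma 4.1 below.

Let $P=\operatorname{diag}(P_i)$, and let $Q$ have the block rows $Q_i$, extended by zero to $\Gamma$. The preconditioner is
$$B_\Gamma=\big(I+P(I-QP)^{-1}Q\big)\,\pi(T)D^{-1}. \tag{4.5}$$
The coarse space is the range of $P$, and the coarse matrix $I-QP$ has order $n_0=\sum_ik_i$. Its block $(i,j)$ with $i\ne j$ vanishes unless $Z_i$ meets $F_j$. The matrices $U_i$ and $V_i$ depend only on the problem within $O(s)$ subdomain layers of $F_i$.

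### 4.2. Analysis

In the following, $b$ and $c$ are the vectors in (4.2) on $F_i$ and $Z_i$, respectively.

**Lemma 4.1.** *The matrix $\hat S$ is admissible. Moreover, $b^TD_i^{-1}\le\mathbf 1^T$ and $\|V_i\|_\infty\le1$.*

*Proof.* The off-diagonal entries of $\hat S=D-G$ are nonpositive. We have
$$\hat S=S\,\pi(T)=\pi\big((D-S)D^{-1}\big)\,S,$$
and both polynomial factors are nonnegative matrices. Hence $\mathbf 1^T\hat S\ge0$ and $\hat S\mathbf 1\ge0$. The spectral radius of $U$ is less than one, so $\hat S=D(I-U)$ is nonsingular.

The column sums give $b^T\le\mathbf 1^TD_i$. Multiplying by $D_i^{-1}\ge0$ gives $b^TD_i^{-1}\le\mathbf 1^T$. Multiplying further by $G_i\ge0$ gives $b^TU_i\le c^T$. Thus the nonnegative matrix $V_i$ has row sums at most one. ∎

The norm of $(I-U)^{-1}$ can be arbitrarily large when the contrast is high. The next lemma shows that a local factor removes this growth.

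**Lemma 4.2.** *Let $N=\operatorname{diag}(I-U_iV_i)$. Then*
$$\|(I-U)^{-1}N\|_\infty\le6n+1 .$$

*Proof.* We have $(I-U)^{-1}N=\hat S^{-1}DN$ and $DN=\operatorname{diag}(D_i-G_iV_i)$. Let $g^T$ be row $\xi$ of $\hat S^{-1}$. We must bound the $\ell^1$ norm of $g^TDN$. Let $w$ denote the weights of $\hat S$, so that $G_{xy}\le w_{xy}$ for $x\ne y$.

For $y\in F_i$ and $z\in Z_i$, the definitions give
$$(g^TD)_y=\delta_{y\xi}+b_yg_y+\sum_{x\in\Gamma}G_{xy}(g_x-g_y),$$
$$\sum_{x\in F_i}g_xG_{xz}=c_zg_z+\sum_{x\in F_i}G_{xz}(g_x-g_z).$$
By (4.2), $\sum_zc_zg_z(V_i)_{zy}=b_y(Ug)_y$. Also $g-Ug=D^{-1}\hat Sg$. Therefore
$$(g^TDN)_y=\delta_{y\xi}+\sum_{x\in\Gamma}G_{xy}(g_x-g_y)+b_y(D^{-1}\hat Sg)_y-\sum_{z\in Z_i}(V_i)_{zy}\sum_{x\in F_i}G_{xz}(g_x-g_z).$$

Put $\Lambda=\sum_{x,y}w_{xy}|g_x-g_y|$. We sum the absolute value of each term over $y\in F_i$ and over $i$.

- The first term contributes $1$.
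- The second contributes at most $\Lambda$.
- The third contributes at most $\|\hat Sg\|_1$, since $D_i^{-1}\ge0$ and $b^TD_i^{-1}\le\mathbf 1^T$. By (2.2), this is at most $\Lambda$.
- The fourth contributes at most $\Lambda$, since $V_i$ has row sums at most one and the groups are disjoint.

Lemma 2.2, applied to $\hat S$, gives $\Lambda\le2n$. ∎

We can now prove the main convergence estimate.

**Theorem 4.3.** *Let $A$ be admissible, and suppose that (4.3) holds with $\varepsilon<1/(16n)$. Then the coarse matrix is nonsingular, and*
$$\|I-BA\|_\infty\le16\,n\,\varepsilon .$$
*In particular, let $0<q<1$, and let $P_iQ_i^0$ be the truncated singular value decomposition of $U_i$ that retains the singular values greater than*
$$\sigma=\frac{q}{16\,n^{3/2}}. \tag{4.6}$$
*Then $\|I-BA\|_\infty\le q$.*

*Proof.* Put $Y_i=R_i(I-V_iR_i)^{-1}$. By Lemma 4.1, $\|Y_i\|_\infty\le\varepsilon/(1-\varepsilon)$. From (4.3) and (4.4),
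$$U_i-P_iQ_i=\big[U_i(I-V_iR_i)-(U_i-R_i)\big](I-V_iR_i)^{-1}=(I-U_iV_i)\,Y_i .$$
Let $Y$ have the block rows $Y_i$, extended by zero. Then $U-PQ=NY$, and hence
$$I-PQ=(I-U)(I+X),\qquad X=(I-U)^{-1}NY .$$
By Lemma 4.2,
$$\|X\|_\infty\le(6n+1)\frac{\varepsilon}{1-\varepsilon}\le8n\varepsilon<\frac12 .$$
Thus $I-PQ$ is nonsingular, and so is $I-QP$.

The first factor in (4.5) equals $(I-PQ)^{-1}$. Consequently
$$B_\Gamma S=(I-PQ)^{-1}(I-U)=(I+X)^{-1},$$
and $\|I-B_\Gamma S\|_\infty\le2\|X\|_\infty\le16n\varepsilon$. Now use (4.1).

For the truncated singular value decomposition, $\|R_i\|_\infty\le\sqrt n\,\|R_i\|_2\le\sqrt n\,\sigma$. We may therefore take $\varepsilon=q/(16n)$. ∎

**Remark 4.4.** The first assertion fails without the correction (4.4). Take
$$S=\begin{pmatrix}\tau+1&-\tau\\-\tau&\tau+1\end{pmatrix}$$
with one node per group and one sweep. Then $U_i=t:=\tau/(\tau+1)$, and $P_iQ_i^0=(1-\varepsilon)t$ satisfies (4.3). With $Q_i^0$ in place of $Q_i$, the error $\mathbf 1$ is multiplied by $\varepsilon t/(1-t+\varepsilon t)$. For every fixed $\varepsilon>0$, this tends to $1$ as $\tau\to\infty$.

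We now compare $n_0$ with the dimension needed by other coarse spaces. Let $T_\omega=(1-\omega)I+\omega T$, with $0<\omega\le1$, be a damped sweep. Combine it, additively or multiplicatively, with any linear correction from a coarse space of dimension $r$. The resulting error operator $E$ satisfies
$$\operatorname{rank}(E-T_\omega)\le r. \tag{4.7}$$
The coarse space may be global, and the correction need not be of Galerkin type.

Color the groups with $\chi$ colors so that groups of the same color have disjoint sets $Z_i$. On a planar grid of square subdomains, we group the edges by squares of $s\times s$ subdomains. Each $Z_i$ then lies within $s$ subdomain layers of its square, so $\chi=16$ colors suffice for every $s$.

**Theorem 4.5.** *Let $E$ satisfy (4.7), and suppose that $\|E^k\|_\infty\le q/(16n^2)$ for some $k\ge1$ and $0<q<1$. Take $p(t)=t(1-\omega+\omega t)^k$ and the threshold (4.6). Then*
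$$\|I-BA\|_\infty\le q,\qquad n_0\le\chi\,k\,r .$$
*For $\omega=1$, the same holds with $p(t)=t^k$.*

*In particular, suppose that $\|E^j\|_\infty\le n^a\theta^j$ for all $j$, with fixed $a\ge0$ and $0<\theta<1$. Then, for some $k=O(\log n)$, a cycle of $k+1$ sweeps and one coarse solve contracts by $\theta^{k/2}$, and $n_0=O(\chi r\log n)$. The implied constants depend only on $a$ and $\theta$.*

*Proof.* The contraction follows from Theorem 4.3. By telescoping, $E^k-T_\omega^k$ has rank at most $kr$. Thus $U=TT_\omega^k$ differs from $TE^k$ by a matrix of rank at most $kr$, and
$$\|TE^k\|_2\le\sqrt n\,\|TE^k\|_\infty\le\sigma .$$
Hence $U$ has at most $kr$ singular values greater than $\sigma$. For $\omega=1$ and $p(t)=t^k$, omit the extra factor $T$.

The rows of $U$ belonging to one color form, up to zero columns, a block diagonal matrix with blocks $U_i$. Passing to a submatrix does not increase singular values. The sum of the $k_i$ over one color is therefore at most $kr$.

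For the last assertion, take $k=\lceil2\log(16n^{a+2})/\log(1/\theta)\rceil$ and $q=\theta^{k/2}$. Then $n^a\theta^k\le q/(16n^2)$. ∎

For coefficients that jump across subdomain boundaries and well inside the subdomains, there is also an a priori bound. Its proof follows the iterated Caccioppoli argument of Bebendorf and Hackbusch [2].

**Proposition 4.6.** *Let $\Omega$ be the unit square, with a uniform mesh of right triangles and square subdomains of side $H$. Let $\alpha$ be constant on each triangle. Suppose that, in each subdomain, $\alpha$ varies by at most a factor $\beta$ within distance $H/4$ of the subdomain boundary. Take the subdomain edges as groups, $p(t)=t$, and $q=1/2$ in (4.6). Then*
$$k_i\le C(\beta)\,\big(1+\log(H/h)\big)\log^3n .$$

*Proof.* The vector $U_iv$ is the restriction to $F_i$ of a CR function $u$ that is discrete harmonic in the two adjacent subdomains and across $F_i$. Its nodal values are bounded by $\|v\|_\infty$. It suffices to find the stated number of linear conditions on $v$ that imply $\|U_iv\|_2\le\sigma\|v\|_2$.

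Let $\Box_r$ denote a mesh-aligned square of half-side $r$ centered on the edge. All but $O(1)$ nodes of $F_i$ are covered by $O(1+\log(H/h))$ squares $\Box_\ell$ such that $2\ell\le H/4$ and $\Box_{2\ell}$ lies in the two subdomains. We require $u$ to vanish at the exceptional nodes.

Fix one such square, and put $\|u\|_{(r)}^2=\int_{\Box_r}\alpha u^2$. For $r+d\le2\ell$, let $\zeta$ be a cutoff equal to one on $\Box_r$ and zero outside $\Box_{r+d}$, with Lipschitz constant $C/d$. Testing the equation with the nodal vector $\zeta^2u$ gives
$$\sum w_{xy}(\zeta_xu_x-\zeta_yu_y)^2=\sum w_{xy}u_xu_y(\zeta_x-\zeta_y)^2 .$$
With elementwise gradients, it follows that
$$\int_{\Box_r}\alpha|\nabla u|^2\le Cd^{-2}\|u\|_{(r+d)}^2 .$$

Divide the two halves of $\Box_r$ into mesh-aligned rectangles with sides comparable to $c_\beta d$, where $c_\beta$ is small. Require $u$ to have mean zero on each rectangle. Since $\alpha$ varies by at most $\beta$ on each half, the Poincaré inequality for CR functions [5] gives $\|u\|_{(r)}\le\frac12\|u\|_{(r+d)}$.

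Apply this $m$ times with $d$ comparable to $\ell/m$. Then $C(\beta)m^3$ conditions imply $\|u\|_{(\ell)}\le2^{-m}\|u\|_{(2\ell)}$. Each node $y\in F_i\cap\Box_\ell$ belongs to a triangle in each half, so
$$|u_y|\le C(\beta)\,(H/h)\,2^{-m}\|v\|_\infty .$$
If the rectangles would be smaller than a mesh cell, then $\ell/h\le C(\beta)m$, and we impose $u_y=0$ at these nodes directly. Taking $m=C(\beta)\log n$ completes the proof. ∎

## 5. A Nearly Linear Time Solver

We now bound the total work, using a multiplicative Schwarz sweep over ranges of weights. The tree basis below is that of Vavasis [21]. Contraction of edges according to their scale is used in [7] to obtain energy norm estimates. We count arithmetic operations, comparisons and extractions of a binary exponent.

Let $M\ge n$ be the number of arcs. It is at most three times the number of nonzero entries of $A$. Ignoring directions, choose a spanning tree of maximum weight, rooted at the ground. For a tree arc $e$, let $\phi_e$ be the indicator of the nodes that $e$ separates from the root. Every arc across which $\phi_e$ changes has weight at most $w_e$.

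Let $\Phi$ have the columns $\phi_e$, and let $W=\operatorname{diag}(w_e)$. With $u=\Phi v$, the system becomes
$$Lv=d,\qquad L=W^{-1}\Phi^TA\Phi,\qquad d=W^{-1}\Phi^Tf .$$
By (2.2),
$$\phi^TAu=\sum_{x,y}w_{xy}(\phi_y-\phi_x)\,u_y\qquad\text{for all }\phi,u. \tag{5.1}$$
In particular, $\|d\|_\infty\le M\|u\|_\infty$ for the solution $u$.

For a set $J$ of tree arcs, contract all tree arcs outside $J$. The resulting network is balanced and connected, so its matrix $A_J$ is admissible. It has $J$ as a spanning tree, with a tree basis $\Phi_J$, and
$$L_{JJ}=W_J^{-1}\Phi_J^TA_J\Phi_J .$$

**Lemma 5.1.** *For all tree arcs $e,e'$, and every $J$ containing them,*
$$|L_{ee'}|\le M\min(1,w_{e'}/w_e),\qquad |(L_{JJ}^{-1})_{ee'}|\le2\min(1,w_{e'}/w_e).$$

*Proof.* Formula (5.1), applied to $A$ and to $A^T$, gives $|\phi_e^TA\phi_{e'}|\le M\min(w_e,w_{e'})$.

Row $e$ of $\Phi_J^{-1}$ is the difference functional $\partial_e^T$ across $e$. Hence $(L_{JJ}^{-1})_{ee'}=w_{e'}\,\partial_e^TA_J^{-1}\partial_{e'}$. Lemma 2.2, applied to $A_J$ and to $A_J^T$, bounds $|\partial_e^TA_J^{-1}\partial_{e'}|$ by both $2/w_{e'}$ and $2/w_e$. ∎

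Let $\rho\ge2$ be a power of two. An arc has *level* $j$ if its weight lies in $[\rho^{-j-1},\rho^{-j})$. Let $\mathcal E_j$ be the set of tree arcs of level $j$, and put $J_j=\mathcal E_j\cup\mathcal E_{j+1}$.

Starting from $v=0$, we visit the nonempty sets $J_j$ in order of increasing $j$. There are at most $2M$ of them. At step $j$ we add to $v$ a vector $z$, supported on $J_j$, such that
$$\big\|(d-L(v+z))_{J_j}\big\|_\infty\le\eta\,(\|d\|_\infty+\|v\|_\infty). \tag{5.2}$$

**Lemma 5.2.** *If $80M^{10}(\eta+\rho^{-1})\le1$, then the final vector $v$ satisfies*
$$\|u-\Phi v\|_\infty\le80M^{10}(\eta+\rho^{-1})\,\|u\|_\infty .$$

*Proof.* Normalize $\|d\|_\infty=1$, and put $\gamma=20M^6(\eta+\rho^{-1})$, so that $2M\gamma\le1$. We claim that after $t$ steps the residual $d-Lv$ is at most $t\gamma$ in modulus on all arcs visited so far.

Suppose this holds for all steps before step $j$. Since $v$ is supported on the visited arcs, Lemma 5.1 applied to that set gives $\|v\|_\infty\le4M$. The same bound holds for the earlier iterates. Let $r$ and $r'$ be the residuals before and after step $j$. Then $\|r\|_\infty\le5M^3$, and (5.2) gives $|r'|\le5M\eta\le\gamma$ on $J_j$.

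If $\mathcal E_j$ is nonempty, the preceding step had index $j-1$, so $|r|\le5M\eta$ on $\mathcal E_j$. Consequently
$$|r-r'|\le10M\eta\ \text{ on }\mathcal E_j,\qquad |r-r'|\le10M^3\ \text{ on }\mathcal E_{j+1}.$$

With $J=J_j$, we have $z=L_{JJ}^{-1}(r-r')_J$. Let $e$ be a tree arc of level less than $j$. Then $w_{e'}/w_e\le1/\rho$ for $e'\in\mathcal E_{j+1}$. Multiplying the two bounds in Lemma 5.1 gives
$$|r'_e-r_e|=|(Lz)_e|\le2M^3\max_{e'\in J}\Big(\min(1,w_{e'}/w_e)\,|r_{e'}-r'_{e'}|\Big)\le\gamma .$$
This proves the claim.

The final residual is thus at most $2M\gamma\|d\|_\infty$. The lemma follows from $\|\Phi\|_\infty\le M$, $\|L^{-1}\|_\infty\le2M$ and $\|d\|_\infty\le M\|u\|_\infty$. ∎

We use the following consequence of [8], or of [19] in the symmetric case. An admissible system with $M'$ nonzero entries and condition number $\kappa$ can be solved to relative Euclidean residual $\delta$, with probability at least $1/2$, in $M'\log^{O(1)}(2M'\kappa/\delta)$ operations. Reference [8] treats Eulerian Laplacians, and an admissible matrix is such a Laplacian with the ground row and column removed.

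**Theorem 5.3.** *Let $A$ be admissible with $M$ arcs, let $Au=f$, and let $0<\varepsilon<1/2$. Consider the task of finding $\tilde u$ with*
$$\|u-\tilde u\|_\infty\le\varepsilon\|u\|_\infty,$$
*and the task of finding $\tilde u$ with*
$$\|f-A\tilde u\|_1\le\varepsilon\|f\|_1 .$$
*Each reduces, in $O(M\log 2M)$ operations, to solving admissible systems with at most $6M$ nonzero entries in total. These systems have condition numbers $(M/\varepsilon)^{O(1)}$ and are solved to relative accuracy $(\varepsilon/M)^{O(1)}$. Consequently, each task takes an expected number*
$$M\log^{O(1)}(M/\varepsilon)$$
*of operations, independently of the entries of $A$.*

*Proof.* Let $\rho$ be the least power of two with $\rho\ge4000M^{16}/\varepsilon$. We first show how to achieve (5.2).

At step $j$, put $J=J_j$ and $\mu=\rho^{-j-3}$. Call an arc *active* if its level is $j$, $j+1$ or $j+2$. By maximality of the tree, every arc joining different nodes of the contracted network has level at least $j$. The inactive arcs among these have weight less than $\mu$, whereas $w_e\ge\rho\mu$ for $e\in J$.

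Evaluate the residual $r_J=(d-Lv)_J$ by (5.1), keeping only active arcs. The result $\tilde r$ satisfies
$$\|\tilde r-r_J\|_\infty\le M^2\|v\|_\infty/\rho .$$
Likewise, assemble $A_J$ from (5.1) using only active arcs, and add $2M\mu I$. Call the result $\tilde A$. Its off-diagonal entries are nonpositive, and its row and column sums are at least $M\mu$. Thus $\tilde A$ is admissible, with condition number at most $4\rho^3$. Also $\|\tilde A-A_J\|_\infty\le3M\mu$.

For $\tilde L=W_J^{-1}\Phi_J^T\tilde A\Phi_J$, it follows that
$$\|\tilde L-L_{JJ}\|_\infty\le3M^3/\rho,\qquad \|\tilde L^{-1}\|_\infty\le4M .$$
Solve $\tilde Ay=\Phi_J^{-T}W_J\tilde r$ with relative error at most $1/\rho$ in the maximum norm, and put $z=\Phi_J^{-1}y$. The vector $z^*=\tilde L^{-1}\tilde r$ satisfies
$$\|z^*\|_\infty\le8M^3(\|d\|_\infty+\|v\|_\infty),\qquad \|z-z^*\|_\infty\le2M\|z^*\|_\infty/\rho .$$
The new residual on $J$ is
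$$(r_J-\tilde r)+(\tilde L-L_{JJ})z^*+L_{JJ}(z^*-z).$$
Hence (5.2) holds with $\eta=41M^6/\rho$. By Lemma 5.2, $\tilde u=\Phi v$ solves the first task.

We next count operations. The tree and the sorted levels cost $O(M\log2M)$. Number the nodes in depth-first order, so that each $\phi_e$ is the indicator of an interval. A binary tree of partial sums then supports a change of $v_e$, or an evaluation of $(\Phi v)_x$, in $O(\log2M)$ operations. At each step, sorting the intervals of $J$ together with the endpoints of the active arcs identifies the contracted network. Products with $\Phi_J^{\pm1}$ and their transposes cost $O(|J|)$. Every arc is active in at most three steps, and all arcs of $J$ are active. This gives the stated cost and total size.

For the second task, observe that the procedure is linear in $f$ if each inner solve is a linear map $\Theta$ with $\|I-\Theta\tilde A\|_\infty\le1/\rho$. It then computes a matrix $B$ with $\|I-BA\|_\infty\le\varepsilon$. Form this linear program for $A^T$ and transpose it, which changes its cost by at most a constant factor [6]. The transposed program has relative $\ell^1$ residual at most $\varepsilon$. It uses each $\Theta^T$ once, subject only to $\|I-\tilde A^T\Theta^T\|_1\le1/\rho$. Any inner solution with relative $\ell^1$ residual at most $1/\rho$ is the output of such a map, namely a rank-one modification of $\tilde A^{-T}$. The inner solver therefore need not be linear.

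Finally, apply the solver quoted above to the inner systems. Their condition numbers are at most $4\rho^3$, so the required accuracy can be certified from the residual, and a failed attempt can be repeated. ∎
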